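\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{{\bf R}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Med}{{\rm Med}}
\newcommand{\Prob}{{\rm Prob}\,}
\newcommand{\E}{{\rm E}\,}
\newcommand{\cF}{{\cal F}}
\newcommand{\cG}{{\cal G}}
\newcommand{\cO}{{\cal O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eop}{\hfill$\Box$}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{exm}{Example}[section]
\newtheorem{dfn}{Definition}[section]

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\LARGE\bf Rotated medians, halfspace depth and\\[2mm] the sharp constant $1/(2d)$}

\bigskip

\parbox{25cc}{{\bf Abstract. }{\small
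A coordinate-wise median in $\R^d$, $d\geq 2$, has depth at least $1/2$ with
respect to the coordinate-wise partial order, but its halfspace depth can be
arbitrarily small. We show that for every probability distribution the axes
can be rotated so that some coordinate-wise median has halfspace depth at
least $\frac{1}{2d}$. No compact family of coordinate systems, orthogonal or
oblique, guarantees more. More generally, a point with halfspace depth at
least $\alpha>0$ and depth at least $\beta>0$ in some rotated order exists for
every distribution if and only if $\alpha\leq\frac{1}{d+1}$,
$\beta\leq\frac12$ and $d\alpha+\beta\leq 1$. A product of $d-1$ plane
rotations suffices, while a compact Lipschitz family with fewer parameters
guarantees no positive halfspace depth for its medians. With all rotations
allowed, the first $k$ coordinates of a median can be given depth at least
$\frac{1}{2k}$ in their marginal distribution, for all $k$ at once. For
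log-concave densities, the best dimension-free constant in place of
$\frac1{2d}$ lies between $0.318$ and $0.347$. As an application, we obtain a
sharp Jensen's type inequality for rotated medians and lower semicontinuous
quasi-convex functions.}}
\end{center}

\bigskip

\section{Introduction.}
A median $m$ of a real random variable $X$ is defined by
\begin{equation}\label{one}
\Prob(X\leq m)\geq\frac12,\qquad \Prob(X\geq m)\geq\frac12 .
\end{equation}
One may read (\ref{one}) as a statement about the order of the real line, or
as a statement about halflines. In $\R^d$ the two readings lead to different
points. The first gives the median with respect to a partial order, such as
the coordinate-wise order. It retains the constant $1/2$, but depends on the
axes. The second gives Tukey's halfspace depth \cite{tukey},
\begin{equation}\label{tuk}
D(x;P)=\inf\{P(H)\;|\;\mbox{$H$ is a closed halfspace containing $x$}\}.
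\end{equation}
This needs no axes, but the depth that can be reached for every distribution
$P$ is only $1/(d+1)$; see \cite{rado,dongas}.

Baljozovi\'c and Merkle \cite{bm} (see also \cite{merkle}) treat both notions
as depth functions of type D in the sense of \cite{zuoserf}, and prove both
bounds in that setting. In \cite[Section 6]{bm} they rotate the
coordinate-wise order, and recover the level sets of (\ref{tuk}) as
intersections of level sets of the rotated orders. They also note that the
median sets of different orders can be disjoint. This leaves us with a whole
family of medians, and suggests the question studied here. Does the family
always contain a point that is deep in the sense of (\ref{tuk})? That is, how
much of the two bounds can be had at one and the same point?

We answer this question exactly. For every $P$, some rotated median has
halfspace depth at least $1/(2d)$, and the constant is the best possible. The
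guaranteed pairs $(\alpha,\beta)$ of halfspace depth and depth in a rotated
order are precisely those with
\begin{equation}\label{poly}
\alpha\leq\frac1{d+1},\qquad \beta\leq\frac12,\qquad d\alpha+\beta\leq1 .
\end{equation}
The first two inequalities are the bounds of \cite{bm}. The third one shows
that they cannot be attained together for every $P$, and that there is no
other obstruction. These results are in Section 3, together with a version
for a complete flag of marginal distributions. Section 2 shows that fixed or
random axes will not do. Oblique axes are the subject of Section 4. In
Section 5 we determine, for each distribution with a density and unique
projected medians, the worst case over its affine images, and apply this to
log-concave densities. Section 6 contains a Jensen's type inequality. Proofs
are collected in the Appendix.

The closest earlier results concern mass partitions. A planar distribution
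with a density can be quartered by two perpendicular lines \cite{courant}.
Every halfplane containing their common point contains a quadrant, so the
bound $1/4$ for $d=2$ is classical. A partition into $2^d$ equal orthants
would give $2^{-d}$ in the same way, but Maldonado and Rold\'an-Pensado
\cite{mrp} showed that it need not exist for any $d\geq3$. A theorem stated by
Makeev \cite{makeev} and recently proved by Musin \cite{musin} provides $d$
orthogonal hyperplanes, every two of which quarter the distribution. The
quadrant argument then applies only to halfspaces whose normals lie in a
coordinate plane. We know of no earlier positive lower bound, valid for all
$P$, in any dimension $d\geq3$.

Molchanov and Nagy \cite{molnag} found the sharp guaranteed value of the type
D depth generated by translates of a convex body; it is the reciprocal of a
Helly number. That result concerns one depth function at a time. Rotated
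coordinate-wise medians have been averaged \cite{grubel} and sampled at random
\cite{song}, and axes chosen from the data appear in \cite{chakchaud}. Our
topological tools are not new. The main ones are the Borsuk--Ulam theorems for
Stiefel manifolds from \cite{fadhus,ccfh}, which were applied to mass
partitions in \cite{mansob,axsob}. The idea of combining convex depth regions
with an obstruction of this kind goes back to the center transversal theorem
\cite{zivvre,dolnikov}.

{\em Notations. } Throughout, $d\geq2$, and $X$ is a random vector with a
Borel distribution $P$ on $\R^d$. The standard basis is $e_1,\ldots,e_d$ and
the unit sphere is $\Sph$. We put
\[
p(x,v)=p(x,v;P)=\Prob(\ip{X-x}{v}\geq0),
\]
so that $D(x;P)=\inf_{v\in\Sph}p(x,v)$, and we write
$S_\alpha=\{x\;|\;D(x;P)\geq\alpha\}$. A hyperplane is {\em halving} if both
of its closed sides have mass at least $1/2$. We call $P$ {\em regular} if it
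has a density and $\ip{X}{u}$ has a unique median $m(u)$ for every $u\in\Sph$.
Distributions with an everywhere positive or a log-concave density are
regular.

\section{Medians in a frame.}
A {\em frame} is a $d$-tuple $B=(b_1,\ldots,b_d)$ of linearly independent unit
vectors. It defines a partial order by
\[
x\preceq_B y\iff \ip{x}{b_i}\leq\ip{y}{b_i},\quad i=1,\ldots,d .
\]
The median theorem \cite[Theorem 2.1]{bm} requires that suprema exist. By
Yudin's theorem (see \cite{altou}), a closed pointed cone with interior points
induces a lattice order only if it is simplicial. Hence frames give all the
cone orders to which that theorem applies, although Example 2.1 in \cite{bm}
is stated for more general cones.

After a linear change of variables, Corollary 5.1 and Theorem 2.2 of \cite{bm}
identify the depth function and the median set of $\preceq_B$ as
\[
D_B(x;P)=\min_{1\leq i\leq d}\min\{p(x,b_i),\,p(x,-b_i)\},\qquad
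\Med_B(P)=\{x\;|\;D_B(x;P)\geq\tfrac12\}.
\]
We take these formulas as definitions. Thus $x\in\Med_B(P)$ means that
$\ip{x}{b_i}$ is a median of $\ip{X}{b_i}$ for each $i$. For regular $P$ the
median set is a single point, which we also denote by $\Med_B(P)$.

\begin{dfn}
Let $\alpha,\beta>0$. A family $\cF$ of frames {\em guarantees} the pair
$(\alpha,\beta)$ if for every $P$ there exist $B\in\cF$ and $x\in\R^d$ with
$D(x;P)\geq\alpha$ and $D_B(x;P)\geq\beta$.
\end{dfn}

Let $\cO$ be the family of all orthonormal frames. Reversing a vector of $B$
does not change $D_B$, so we may regard the members of $\cO$ as rotations of
the standard axes. A family is {\em compact} if it is closed and $|\det B|$ is
bounded away from zero on it. We first show that the medians of a small family
can all be shallow.

\begin{thm}\label{thin}
Suppose that the vectors $\pm b_i$, taken over all $B\in\cF$ and all $i$, are
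not dense in $\Sph$. Then for every $\eps\in(0,1)$ there is a distribution $P$
such that $\Med_B(P)=\{0\}$ for all $B\in\cF$, and $D(0;P)=\eps$.
\end{thm}

\begin{exm}\label{fam}
$1^\circ$ Theorem \ref{thin} applies to finite families. It also applies to a
Lipschitz image of a compact subset of $\R^{d-2}$, since the vectors $\pm b_i$
then form a compact null set in $\Sph$. Such families guarantee no pair
$(\alpha,\frac12)$.

$2^\circ$ The orthonormal frames whose vectors stay at distance at least
$\delta$ from $\pm e_d$ have Haar measure tending to $1$ as $\delta\to0$. So
for each $\eps\in(0,1)$ there is a $P$ whose median in uniformly random axes
has halfspace depth $\eps$ with probability at least $1-\eps$.

$3^\circ$ Let $\cG$ consist of the orthonormal frames with
$b_i\in{\rm span}(e_1,\ldots,e_{i+1})$ for $i<d$. These are obtained by $d-1$
plane rotations: starting from $c_1=e_1$, put
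\[
b_i=c_i\cos\theta_i+e_{i+1}\sin\theta_i,\qquad
c_{i+1}=-c_i\sin\theta_i+e_{i+1}\cos\theta_i\qquad(i<d),
\]
and finally $b_d=\pm c_d$. The family $\cG$ is compact and has $d-1$
parameters, the least number not excluded by $1^\circ$. \eop
\end{exm}

\section{Deep medians.}
The family $\cG$ already achieves everything that is possible.

\begin{thm}\label{main}
Let $0<\alpha\leq\frac1{d+1}$. For every distribution $P$ there exist
$B\in\cG$ and $x\in\R^d$ such that
\begin{itemize}
\item[(i)] $D(x;P)\geq\alpha$;
\item[(ii)] $\ip{x}{b_i}$ is a median of $\ip{X}{b_i}$ for $i=1,\ldots,d-1$;
\item[(iii)] $p(x,b_d)$ and $p(x,-b_d)$ are both at least
$\min\{\frac12,\,1-d\alpha\}$.
\end{itemize}
In particular, there exist $B\in\cG$ and $x\in\Med_B(P)$ with
$D(x;P)\geq\frac1{2d}$.
\end{thm}

The matching example is a weighted simplex, so thin that no frame of the given
family can resolve it.

\begin{exm}\label{needle}
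Let $\cF$ be a compact family of frames. There is a $\delta>0$ such that
$\max_i|\ip{b_i}{e_d}|\geq\delta$ for all $B\in\cF$. Choose linearly
independent vectors $a_1,\ldots,a_d$ at distance less than $\delta$ from
$e_d$. For $0<q<1$, let $P_q$ give mass $q$ to the origin and mass $(1-q)/d$
to each $a_j$.

Every $B\in\cF$ has a vector $b_i$ for which
$\ip{a_1}{b_i},\ldots,\ip{a_d}{b_i}$ are nonzero and of one sign. Therefore
\begin{equation}\label{n1}
D_B(0;P_q)\leq q\qquad\mbox{for all $B\in\cF$}.
\end{equation}
Let $\lambda_1,\ldots,\lambda_d$ be the coordinates in the basis
$a_1,\ldots,a_d$. If $x\neq0$, then $\lambda_j(x)\neq0$ for some $j$. The
halfspace $\{y\;|\;\lambda_j(y)/\lambda_j(x)\geq1\}$ contains $x$, and it
contains no atom other than possibly $a_j$. Hence
\begin{equation}\label{n2}
D(x;P_q)\leq\frac{1-q}{d}\qquad\mbox{for all $x\neq0$}.
\end{equation}
If $q$ is slightly less than $1/2$, then the origin is never a median, and all
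other points have depth at most slightly more than $1/(2d)$. \eop
\end{exm}

\begin{thm}\label{sharp}
Let $\cF$ be a compact family of frames, and let $\alpha,\beta>0$ violate one
of the inequalities (\ref{poly}). Then $\cF$ does not guarantee
$(\alpha,\beta)$, and there is a counterexample with a smooth positive
density. Consequently, each of $\cG$ and $\cO$ guarantees $(\alpha,\beta)$ if
and only if (\ref{poly}) holds.
\end{thm}

For data sets of odd size, the count is exact as well.

\begin{cor}\label{data}
For any $n$ data points in $\R^d$, repetitions allowed, there are orthonormal
axes and a coordinate-wise median $x$ such that every closed halfspace
containing $x$ contains at least $\lceil n/(2d)\rceil$ of the points. This
number cannot be increased for any odd $n$.
\end{cor}

The family $\cO$ has dimension $1+2+\cdots+(d-1)$, and Theorem \ref{main} uses
only the last summand. The other summands can be spent on the marginal
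distributions.

\begin{thm}\label{flag}
For every distribution $P$ there exist $B\in\cO$ and $x\in\Med_B(P)$ such
that, for every $k=1,\ldots,d$,
\[
p(x,v)\geq\frac1{2k}\qquad\mbox{for all unit vectors
$v\in{\rm span}(b_1,\ldots,b_k)$}.
\]
\end{thm}

In other words, the first $k$ coordinates of $x$ form a point of halfspace
depth at least $1/(2k)$ for the first $k$ coordinates of $X$. No term of the
sequence $1/(2k)$ can be increased if the statement is to hold in all
dimensions: take $d=k$ in Theorem \ref{sharp}.

\section{Oblique frames.}
By Theorem \ref{sharp}, a compact family of oblique frames cannot do better
than the orthonormal ones. In certain dimensions, the rotations of any one
frame do just as well.

\begin{thm}\label{obl}
Let $d$ be a power of $2$, and let $B_0$ be any frame. Then Theorem \ref{main}
holds with $\cG$ replaced by $\{\rho B_0\;|\;\rho\in SO(d)\}$. This family
guarantees $(\alpha,\beta)$ if and only if (\ref{poly}) holds.
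\end{thm}

We do not know whether this is true for every $B_0$ in the other dimensions.

If the frame is allowed to degenerate as the distribution requires, then for
positive densities there is no loss at all.

\begin{thm}\label{all}
If $P$ has an everywhere positive density, then every point of maximal
halfspace depth equals $\Med_B(P)$ for some frame $B$.
\end{thm}

Such a point has depth at least $1/(d+1)$. So compactness cannot be omitted
from Theorem \ref{sharp}, and the gap between $1/(2d)$ and $1/(d+1)$ is the
price of keeping the frames uniformly nondegenerate.

\section{Affine images and log-concave distributions.}
Halfspace depth is affine invariant, but the set of rotated medians is not
affine equivariant. For a regular $P$, consider the quantity
\[
\gamma(P)=\inf_{u\in\Sph}\ \max\{D(x;P)\;|\;\ip{x}{u}=m(u)\}.
\]
This is the largest depth that can be found on every halving hyperplane. It is
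affine invariant, and it describes the worst affine image of $P$ exactly.

\begin{thm}\label{minimax}
Let $P$ be regular. For a nonsingular matrix $A$, let $P_A$ be the
distribution of $AX$. Then
\[
\inf_A\ \max_{B\in\cO}\ D\bigl(\Med_B(P_A);P_A\bigr)=\gamma(P).
\]
\end{thm}

For an affine invariant class of regular distributions, the problem is thus
reduced to a problem about a single hyperplane. As an illustration, take the
log-concave densities. Their mean has halfspace depth at least $1/e$, by
Gr\"unbaum's inequality \cite{grunbaum}, \cite[Lemma 5.12]{lovvem}. A rotated
median also admits a dimension-free bound, but necessarily a smaller one.

\begin{thm}\label{logc}
{\bf a)} If $P$ has a log-concave density, then for some $B\in\cO$,
\[
D(\Med_B(P);P)\geq e^{-1}-e^{-3}>0.318 .
\]
{\bf b)} For every $d$ and $\eps>0$ there is a simplex in $\R^d$ whose uniform
distribution $P$ satisfies, for all $B\in\cO$,
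\[
D(\Med_B(P);P)\leq\frac d2\,(2^{1/d}-1)+\eps .
\]
\end{thm}

As $d\to\infty$, the number $\frac d2(2^{1/d}-1)$ tends to
$\frac12\ln2<0.347$, whereas $1/e>0.367$. We have not determined the best
constant in part a).

\section{Jensen's inequality for rotated medians.}
For a real random variable $Y$ and $0<\alpha<1$, let
\[
Q_{1-\alpha}(Y)=\sup\{t\;|\;\Prob(Y\geq t)\geq\alpha\}
\]
be its largest quantile of order $1-\alpha$. The inequality of
\cite[Theorem 7.1]{bm} for order medians applies to functions whose sublevel
sets are order intervals. For lower semicontinuous quasi-convex functions,
that is, functions with closed convex sublevel sets, one has
$f(x)\leq Q_{1-1/(d+1)}(f(X))$ at the points of the halfspace center
\cite[Theorem 7.2]{bm}; see also \cite{kwgat}. In suitable axes, one order
median serves all these functions at once.

\begin{thm}\label{jensen}
For every $P$ there exist $B\in\cO$ and $x\in\Med_B(P)$ such that
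\begin{equation}\label{jen}
f(x)\leq Q_{1-\frac1{2d}}(f(X))
\end{equation}
for every lower semicontinuous quasi-convex $f:\R^d\to\R$. If $f$ depends only
on the first $k$ coordinates in the frame $B$, then $d$ can be replaced by $k$
in (\ref{jen}). The order $1-\frac1{2d}$ in (\ref{jen}) cannot be lowered,
even if only linear functions are considered and $\cO$ is replaced by any
compact family of frames.
\end{thm}

\appendix

\section{APPENDIX: PROOFS AND AUXILIARY RESULTS}

We begin with two lemmas about depth. The first one allows us to pass from
regular distributions to arbitrary ones.

\begin{lem}\label{limit}
Let $P_n\to P$ weakly.
\begin{itemize}
\item[(i)] If $x_n\to x$ and $v_n\to v$, then
$p(x,v;P)\geq\limsup p(x_n,v_n;P_n)$.
\item[(ii)] If $D(x_n;P_n)\geq\alpha>0$ for all $n$, then the sequence $x_n$
is bounded.
\end{itemize}
\end{lem}

\begin{proof}
If $X_n$ has distribution $P_n$, then $\ip{X_n-x_n}{v_n}$ converges in
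distribution to $\ip{X-x}{v}$. The portmanteau theorem for the closed set
$[0,\infty)$ gives (i). By tightness, some closed ball has $P_n$-mass greater
than $1-\alpha$ for all $n$. A point outside this ball lies in a closed
halfspace that misses the ball, which gives (ii).
\end{proof}

It follows from (i) that $D(x;P)$ and $D_B(x;P)$ are jointly upper
semicontinuous in $x$, $B$ and $P$. If $P$ is regular, then hyperplanes are
null sets, so $p$ is continuous on $\R^d\times\Sph$. In that case $m$ is odd
and bounded, and it has a closed graph by (i); hence $m$ is continuous. For an
arbitrary $P$, the convolutions $P*N(0,I/n)$ have smooth positive densities
and converge weakly to $P$.

The next lemma is a variant of the usual proof of the bound $1/(d+1)$.

\begin{lem}\label{helly}
For $0<\alpha\leq1$, the set $S_\alpha$ is compact and convex. If
$\alpha\leq\frac1{d+1}$, it meets every closed halfspace $G$ with
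$P(G)\geq d\alpha$; in particular, it is non-empty. The set $S_{1/(2d)}$ meets
every halving hyperplane.
\end{lem}

\begin{proof}
A closed halfspace of mass less than $\alpha$ can be enlarged to an open one
of mass less than $\alpha$. Therefore $S_\alpha$ is the intersection of all
closed halfspaces $V$ with $P(V)>1-\alpha$ (compare \cite[Lemma 3.1]{bm}).
Finitely many of these have a bounded intersection, so $S_\alpha$ is compact
and convex.

Add $G$ to this family and take any $d+1$ members. If $G$ is not among them,
their complements have total mass less than $(d+1)\alpha\leq1$. Otherwise the
total mass is less than $d\alpha+1-P(G)\leq1$. In both cases the $d+1$ sets
intersect. Helly's theorem and compactness give $S_\alpha\cap G\neq\emptyset$.
Finally, the convex set $S_{1/(2d)}$ meets both closed sides of a halving
hyperplane, and so it meets the hyperplane.
\end{proof}

We use three known topological facts. Say that a real function of an
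orthonormal frame is {\em of type $i$} if it is continuous, changes sign when
$b_i$ is reversed, and is unchanged when any other $b_j$ is reversed.

\begin{lem}\label{top}
\begin{itemize}
\item[(i)] Functions $f_1,\ldots,f_{d-1}$ on $\cG$, with $f_i$ of type $i$,
have a common zero.
\item[(ii)] Functions $f_{ik}$ on $\cO$, $1\leq i<k\leq d$, with $f_{ik}$ of
type $i$, have a common zero.
\item[(iii)] If $d$ is a power of $2$, every continuous map
$F:SO(d)\to\R^{d-1}$ with $F(-\rho)=-F(\rho)$ has a zero.
\end{itemize}
\end{lem}

\begin{proof}
The functions in (i) and (ii) depend only on $(b_1,\ldots,b_{d-1})$. These two
statements are Corollary 3.5 and Theorem 1.1 of \cite{ccfh}, applied to
orthonormal $(d-1)$-tuples in $\R^d$. For (iii), let
$y\in H^1(SO(d)/\{\pm I\};{\bf Z}_2)$ be the class of the double cover
$SO(d)\to SO(d)/\{\pm I\}$. By \cite{baum}, for even $d$ the least $j$ with
$y^j=0$ is the largest power of $2$ dividing $d$. In our case, then,
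$y^{d-1}\neq0$. If $F$ had no zero, $F/|F|$ would induce a map to the
projective space of dimension $d-2$ under which $y$ is the pullback of a class
of degree one. This would give $y^{d-1}=0$.
\end{proof}

The geometric core of Theorem \ref{main} involves no probability.

\begin{lem}\label{core}
Let $C\subset\R^d$ be a non-empty compact convex set, and let $h_1,\ldots,h_d$
be odd continuous functions on $\Sph$. Suppose that the hyperplane
$\{y\;|\;\ip{y}{u}=h_d(u)\}$ meets $C$ for every $u$. Then there exist
$B\in\cG$ and $x\in C$ with
\begin{equation}\label{sys}
\ip{x}{b_i}=h_i(b_i),\qquad i=1,\ldots,d .
\end{equation}
If $d$ is a power of $2$, the same holds with $\cG$ replaced by the family of
rotations of any fixed frame.
\end{lem}

\begin{proof}
For a frame $B$, let $T=T(B)$ be the unique solution of (\ref{sys}). Let
$z=z(B)$ be the point of $C$ nearest to $T$, and put $w=w(B)=T-z$. These
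vectors depend continuously on $B$. Since the $h_i$ are odd, they do not
change when a vector of $B$ is reversed.

We claim that if $w$ is a multiple of $b_d$, then $w=0$. By assumption there
is a $y\in C$ with $\ip{y}{b_d}=h_d(b_d)=\ip{T}{b_d}$, so $\ip{y-T}{w}=0$. The
nearest point satisfies $\ip{y-z}{w}\leq0$. Subtracting, we get $|w|^2\leq0$,
as claimed.

On $\cG$, the function $f_i(B)=\ip{w(B)}{b_i}$ is of type $i$. At a common
zero of $f_1,\ldots,f_{d-1}$, given by Lemma \ref{top}(i), the vector $w$ is a
multiple of $b_d$. Hence $w=0$ and $T\in C$.

For the last assertion, fix $B_0=(b_1,\ldots,b_d)$. Let $F(\rho)$ be the
orthogonal projection of $\rho^{-1}w(\rho B_0)$ onto $b_d^\perp$. Since
$w(-\rho B_0)=w(\rho B_0)$, we have $F(-\rho)=-F(\rho)$. By Lemma
\ref{top}(iii), $F$ has a zero $\rho$. There $w(\rho B_0)$ is a multiple of
$\rho b_d$, and again it vanishes.
\end{proof}

{\sc Proof of Theorem \ref{thin}.} After a rotation, we may assume that $e_d$
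is not in the closure of the set of vectors $\pm b_i$. Then there is a
$\delta>0$ such that each of these vectors has the form $u=(u',u_d)$ with
$u'\in\R^{d-1}$ and $|u'|\geq\delta$. Let $X=0$ with probability $\eps$.
Otherwise let $X=(RZ,1)$, where $Z$ is standard normal in $\R^{d-1}$. With
$\Phi$ denoting the standard normal distribution function,
\[
\Prob(\ip{X}{u}>0)\leq(1-\eps)\,\Phi\Bigl(\frac1{R\delta}\Bigr)<\frac12
\]
for all such $u$, provided that $R$ is large. Using this for $b_i$ and $-b_i$,
we see that $0$ is the only median of $\ip{X}{b_i}$. Every halfspace
containing the origin has mass at least $\eps$, and $\{y\;|\;y_d\leq0\}$ has
mass exactly $\eps$. \eop

\medskip

{\sc Proof of Theorem \ref{main}.} Suppose first that $P$ is regular. By Lemma
\ref{helly},
\[
J(u)=\{\ip{y}{u}\;|\;y\in S_\alpha\}
\]
is a non-empty compact interval. Its endpoints are continuous in $u$, and
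$J(-u)=-J(u)$. Let $h(u)$ be the point of $J(u)$ nearest to $m(u)$. Then $h$
is odd and continuous, and the hyperplane $\{y\;|\;\ip{y}{u}=h(u)\}$ meets
$S_\alpha$.

We show that both closed sides of this hyperplane have mass at least
$\min\{\frac12,1-d\alpha\}$. This is clear if $h(u)=m(u)$. Otherwise,
replacing $u$ by $-u$ if necessary, assume that $h(u)<m(u)$. Then
$\Prob(\ip{X}{u}\geq h(u))\geq\frac12$, and $h(u)=\max J(u)$. For $t>h(u)$ the
halfspace $\{y\;|\;\ip{y}{u}\geq t\}$ misses $S_\alpha$, so its mass is less
than $d\alpha$ by Lemma \ref{helly}. Letting $t\downarrow h(u)$, we get
$\Prob(\ip{X}{u}\leq h(u))\geq1-d\alpha$.

Now apply Lemma \ref{core} with $C=S_\alpha$, $h_1=\cdots=h_{d-1}=m$ and
$h_d=h$. The resulting $B$ and $x$ satisfy (i)--(iii).

For an arbitrary $P$, let $B_n$ and $x_n$ be obtained in this way for
$P*N(0,I/n)$. By compactness of $\cG$ and Lemma \ref{limit}(ii), we may pass
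to a subsequence with $B_n\to B\in\cG$ and $x_n\to x$. Each of (i)--(iii)
consists of lower bounds on values of $p$, and these pass to the limit by
Lemma \ref{limit}(i). The last assertion is the case $\alpha=1/(2d)$. \eop

\medskip

{\sc Proof of Theorem \ref{sharp}.} If $\beta>1/2$, any distribution with a
density is a counterexample. If $\alpha>1/(d+1)$, take the uniform
distribution on the vertices of a simplex \cite[Section 5]{bm}. If
$\beta\leq1/2$ and $d\alpha+\beta>1$, choose $q\in(0,\beta)$ with
$1-q<d\alpha$. Then $P_q$ is a counterexample, by (\ref{n1}) and (\ref{n2}).

Let $P$ be any counterexample. Suppose that for infinitely many $n$ the
distribution $P*N(0,I/n)$ admitted a frame $B_n\in\cF$ and a point $x_n$ with
the two required depths. Then compactness of $\cF$ and Lemma \ref{limit} would
give such a frame and point for $P$. So $P*N(0,I/n)$ is a counterexample for
large $n$. The sufficiency of (\ref{poly}) for $\cG$ and $\cO$ is contained in
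Theorem \ref{main}. \eop

\medskip

{\sc Proof of Corollary \ref{data}.} Apply Theorem \ref{main} to the empirical
distribution. For odd $n$, take Example \ref{needle} with $\cF=\cO$. Put
$(n-1)/2$ points at the origin, and spread the other $(n+1)/2$ as evenly as
possible over $a_1,\ldots,a_d$. As in (\ref{n1}), the origin is not a median
in any orthonormal frame. As in (\ref{n2}), every other point lies in a closed
halfspace with at most $\lceil(n+1)/(2d)\rceil$ data points. Since $2d$ does
not divide $n$, this number equals $\lceil n/(2d)\rceil$. \eop

\medskip

{\sc Proof of Theorem \ref{flag}.} Let $P$ be regular. For $B\in\cO$ put
$T=\sum_i m(b_i)b_i=\Med_B(P)$ and $E_k={\rm span}(b_1,\ldots,b_k)$. For
$2\leq k\leq d$ define
\[
\varphi_k(v)=\max\Bigl\{0,\ \frac1{2k}-p(T,v)\Bigr\},\qquad
w_k(B)=\int_{E_k\cap\Sph}\varphi_k(v)\,v\,d\sigma(v),
\]
where $\sigma$ is the uniform probability measure on the unit sphere of $E_k$.
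The vector $w_k(B)\in E_k$ is continuous in $B$. It does not change when a
vector of $B$ is reversed, because $T$ and $E_k$ do not. Thus
$f_{ik}(B)=\ip{w_k(B)}{b_i}$, $i<k$, is of type $i$. By Lemma \ref{top}(ii),
there is a frame $B$ for which each $w_k$ is a multiple of $b_k$. Fix this
frame and a value of $k$.

Let $P'$ be the orthogonal projection of $P$ onto $E_k$. The hyperplane
$\{y\in E_k\;|\;\ip{y}{b_k}=m(b_k)\}$ is halving for $P'$. By Lemma
\ref{helly} in dimension $k$, it contains a point $y$ of halfspace depth at
least $1/(2k)$ with respect to $P'$. We have $\ip{y-T}{b_k}=0$, and hence
\begin{equation}\label{zero}
\ip{y-T}{w_k}=0 .
\end{equation}
On the other hand, let $v\in E_k$ be a unit vector with $\varphi_k(v)>0$. The
halfspace $\{z\in E_k\;|\;\ip{z-T}{v}\geq0\}$ has $P'$-mass less than
$1/(2k)$, so it does not contain $y$. Thus $\ip{y-T}{v}<0$. If the continuous
function $\varphi_k$ did not vanish identically on the unit sphere of $E_k$,
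integration would give $\ip{y-T}{w_k}<0$, contrary to (\ref{zero}). This
proves the assertion for $k\geq2$ with $x=T$. For $k=1$ it holds because $T$
is a median.

For an arbitrary $P$, pass to the limit as in the proof of Theorem \ref{main}.
The points $x_n$ are bounded by the case $k=d$. For a unit vector
$v=\sum_{i\leq k}t_ib_i$ in the limit frame, apply Lemma \ref{limit}(i) to the
vectors $v_n$ with the same coefficients in $B_n$. \eop

\medskip

{\sc Proof of Theorem \ref{obl}.} Repeat the proof of Theorem \ref{main},
using the last assertion of Lemma \ref{core}. The rotations of $B_0$ form a
compact family, so the passage to the limit is valid and Theorem \ref{sharp}
applies. \eop

\medskip

{\sc Proof of Theorem \ref{all}.} We adapt the argument for the ray basis
theorem \cite{dongas,rourut}. Let $x$ have maximal depth $a$. The function
$g(u)=p(x,u)-\frac12$ is odd and continuous on $\Sph$. If its zeros span
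$\R^d$, then $d$ of them form the required frame.

Otherwise all zeros are orthogonal to some unit vector $z$. Then $g$ has
constant sign on the open hemisphere $\{u\;|\;\ip{u}{z}>0\}$, and we may
assume that it is positive there. It follows that $a<\frac12$, and that
$g\geq0$ on the closed hemisphere. Hence $\ip{u}{z}<0$ on the set
\[
L=\{u\in\Sph\;|\;p(x,u)\leq\tfrac12(a+\tfrac12)\}.
\]
For $u\in L$ and $t>0$, positivity of the density gives
$p(x+tz,u)>p(x,u)\geq a$. If $t$ is small, uniform continuity gives
$p(x+tz,u)>a$ for all $u\notin L$ as well. Since $p(x+tz,\cdot)$ attains its
minimum, $D(x+tz;P)>a$, a contradiction. \eop

\medskip

{\sc Proof of Theorem \ref{minimax}.} Both maxima involved are attained, by
upper semicontinuity and compactness of $\cO$ and of the sets $S_\alpha$. Put
$\gamma=\gamma(P)$; Lemma \ref{helly} gives $\gamma\geq1/(2d)$. The set
$S_\gamma$ meets every halving hyperplane. Lemma \ref{core}, with $C=S_\gamma$
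and all $h_i=m$, gives a frame $B\in\cO$ with $D(\Med_B(P);P)\geq\gamma$. As
$P_A$ is regular and $\gamma(P_A)=\gamma$, the left hand side in the theorem
is at least $\gamma$.

Conversely, fix $u\in\Sph$, and for $t>0$ let
\[
A_ty=\ip{y}{u}u+t\,(y-\ip{y}{u}u).
\]
Let $B_t$ be a maximizing frame for $P_{A_t}$, and write the corresponding
median as $A_tx_t$. By affine invariance its depth equals $D(x_t;P)$, which is
at least $\gamma$. So along some sequence $t\to0$ we have $x_t\to x$ and
$B_t\to B\in\cO$. Moreover, $A_tx_t\to\ip{x}{u}u$ and $A_tX\to\ip{X}{u}u$. By
Lemma \ref{limit}(i), the point $\ip{x}{u}u$ is a median of $\ip{X}{u}u$ in
the frame $B$. Choosing $i$ with $\ip{u}{b_i}\neq0$, we conclude that
$\ip{x}{u}=m(u)$. Finally, $D(x;P)\geq\limsup D(x_t;P)$ along this sequence.
Thus the left hand side is at most the maximal depth on the halving hyperplane
with normal $u$. Since $u$ is arbitrary, the proof is complete. \eop

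\medskip

{\sc Proof of Theorem \ref{logc}.} By Theorem \ref{minimax}, it suffices to
estimate $\gamma(P)$.

a) Put $\eta=e^{-2}$ and $c=(1-\eta)/e=e^{-1}-e^{-3}$. Fix $u$, and let $F$ be
the distribution function of $\ip{X}{u}$. It is continuous, strictly
increasing where $0<F<1$, and log-concave by Pr\'ekopa's theorem
\cite{prekopa}. Hence $G(s)=F^{-1}(e^s)$ is convex and increasing for $s<0$.
The variable $V=F(\ip{X}{u})$ is uniform on $(0,1)$, and
\[
\E(\ln V\;|\;V\geq\eta)=-1+\frac2{e^2-1}>-\ln2 .
\]
Let $z=\E(X\;|\;V\geq\eta)$. The classical Jensen's inequality gives
\[
\ip{z}{u}=\E(G(\ln V)\;|\;V\geq\eta)\geq G(-\ln2)=m(u).
\]
The event $V\geq\eta$ restricts $X$ to a halfspace of mass $1-\eta$, so the
conditional distribution has a log-concave density with mean $z$. By
Gr\"unbaum's inequality, every closed halfspace containing $z$ has conditional
mass at least $1/e$, and hence $P$-mass at least $c$. Thus $S_c$ meets
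$\{y\;|\;\ip{y}{u}\geq m(u)\}$. The same holds for $-u$, and $S_c$ is convex,
so $S_c$ meets the halving hyperplane. Therefore $\gamma(P)\geq c$.

b) Let $P$ be uniform on a simplex with barycentric coordinates
$\lambda_0,\ldots,\lambda_d$, and put $r=2^{-1/d}$. The hyperplane
$\lambda_0=1-r$ is halving. A point $x$ on it has $\lambda_j(x)\geq r/d$ for
some $j\geq1$. Consider the halfspace
\[
U=\Bigl\{y\;\Big|\;\frac{\lambda_0(y)}{d(1-r)}
+\sum_{i\neq0,j}\frac{\lambda_i(y)}{r}\leq1\Bigr\}.
\]
At $x$, the left hand side equals $\frac1d+\frac{r-\lambda_j(x)}r\leq1$, so
$x\in U$. In the affine coordinates $(\lambda_i)_{i\neq j}$, the support of
$P$ is the standard simplex. The set $U$ cuts from the positive orthant a
simplex with intercepts $d(1-r),r,\ldots,r$. Hence
\[
D(x;P)\leq P(U)\leq d(1-r)r^{d-1}=\frac d2\,(2^{1/d}-1).
\]
This bounds $\gamma(P)$, and by Theorem \ref{minimax} a suitable linear image
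of the simplex has the stated property. \eop

\medskip

{\sc Proof of Theorem \ref{jensen}.} Take $B$ and $x$ from Theorem \ref{flag}.
Let $f$ depend only on the first $k$ coordinates, where $k=d$ is allowed, and
let $t<f(x)$. The closed convex set $\{f\leq t\}$ does not contain $x$, and it
is invariant under translations orthogonal to $b_1,\ldots,b_k$. So it is
disjoint from a halfspace $\{y\;|\;\ip{y-x}{v}\geq0\}$ with a unit normal
$v\in{\rm span}(b_1,\ldots,b_k)$. It follows that $\Prob(f(X)>t)\geq1/(2k)$,
whence $Q_{1-1/(2k)}(f(X))\geq t$. Now let $t\uparrow f(x)$.

For the last assertion, let $1/(2d)<\alpha<1$ and let $\cF$ be compact. By
Theorem \ref{sharp}, there is a $P$ such that $D(x;P)<\alpha$ whenever
$x\in\Med_B(P)$ and $B\in\cF$. For such an $x$, choose $v$ with
$p(x,v)<\alpha$. Then $\Prob(\ip{X}{v}\geq t)<\alpha$ also for some
$t<\ip{x}{v}$. The linear function $f(y)=\ip{y}{v}$ therefore satisfies
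$Q_{1-\alpha}(f(X))\leq t<f(x)$. \eop

\end{document}
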